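# Uniqueness and shape differentiability of optimal control for the steady Navier–Stokes problem with a generic control region

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider velocity tracking for the steady Navier–Stokes equations in a smooth bounded three-dimensional domain. The control is unconstrained, has a quadratic cost and acts in a subregion $\omega$. The viscosity, the control weight, the boundary velocity (with zero flux through each boundary component) and the desired state are fixed and of arbitrary size. We assume that the exterior of $\omega$ is connected and reaches the wall, and that $\partial\omega$ and the desired state are smooth near one small interior patch of $\partial\omega$. We prove that, after a generic volume-preserving deformation of this patch, all solutions of the optimality system are nondegenerate and have different costs. Hence, for an open dense set of such shapes, the optimal control is unique, satisfies the second-order sufficient condition and is shape differentiable. The exceptional shapes cannot be dispensed with: under the no-slip condition, every region with nonempty exterior has two optimal state–control pairs for some smooth desired state.

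**Keywords:** Navier–Stokes equations, optimal control, shape sensitivity, generic uniqueness, second-order conditions, unique continuation

## 1. Introduction

To improve the shape of a control region by a gradient method, one needs the optimal control to be a well-defined and differentiable function of that shape. For linear-quadratic problems, uniqueness comes from strict convexity. Shape sensitivity is treated by Sokołowski and Zolésio (1992) for scalar equations, and by Abdelbari, Nachi, Sokolowski and Szulc (2020) for Stokes flow. The latter paper is our starting point. We ask what remains of its conclusions when inertia is restored and the Reynolds number is arbitrary.

The control problem is then nonconvex. Nonlinear tracking problems may have several global minimizers, see Pighin (2020) and Christof and Hafemeyer (2020), and the linearized optimality system may be singular. The literature deals with this in three ways.

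- Second-order conditions are assumed, as in Casas, Mateos and Raymond (2007). See Vexler (2026) for their formulation at singular states of semilinear equations.
- Uniqueness or coercivity is deduced from a quantitative condition on the adjoint state, as in Ahmad Ali, Deckelnick and Hinze (2016) and Fuica and Jork (2026) for semilinear equations.
- The data are perturbed. Generic uniqueness with respect to a target goes back to Stechkin (1963). See Fursikov (1983) for uniqueness in Navier–Stokes control, and Bressan, Mazzola and Nguyen (2025) for generic results on ordinary differential equations.

We show that, under the assumptions of Section 3, neither smallness nor a change of the data is needed. A small deformation of the control region suffices. It can be confined to an arbitrarily small patch of the boundary, and it preserves the volume. We know of no earlier result that gives generic uniqueness or nondegeneracy of optimal controls with respect to the shape of the control region.

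The difficulty is that the shape is a weak parameter. A variation of the target tests the velocity field in the whole domain. A variation of $\partial\omega$ tests one scalar function on a surface, namely $|w|^2$, where $w$ is the adjoint velocity. Failure of transversality therefore gives one scalar relation on $\partial\omega$, while unique continuation requires the Cauchy data of two coupled Stokes systems.

Genericity with respect to the domain of an equation was studied by Uhlenbeck (1976), Saut and Temam (1979), Henry (2005) and, for the Stokes spectrum, Chitour, Kateb and Long (2016). From Henry we take the idea of differentiating an overdetermined boundary relation again and testing it with high-frequency deformations. We iterate this operation along a branch of exceptional solutions. Tilting the interface and inverting an X-ray transform gives identities between symbols. Their highest poles on the complex cone $\eta\cdot\eta=0$ then yield the missing Cauchy data.

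Section 2 describes the control problem, and Section 3 states the main results. In Section 4 we show that a failure of genericity produces a differentiable branch of exceptional solutions. Its shape derivatives are studied in Section 5, and the branch is excluded in Section 6. Section 7 is devoted to the shape gradient, and Section 8 to nonuniqueness.

## 2. Optimal control problem

Let $\Omega\subset\mathbb R^3$ be bounded, open and connected, with smooth boundary $\Gamma$. We use the same notation for spaces of scalar and vector functions. Fix $\mu,\alpha>0$, $\beta=1/\alpha$, $u_d\in L^2(\Omega)$, and $g\in H^{1/2}(\Gamma)$ with zero flux through each component of $\Gamma$.

A *control region* is a nonempty open set $\omega\subset\Omega$. We minimize
$$
J(u,z)=\frac12\int_\Omega|u-u_d|^2+\frac\alpha2\int_\omega|z|^2 \tag{2.1}
$$
over the pairs $(u,z)\in H^1(\Omega)\times L^2(\omega)$ such that
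$$
-\mu\Delta u+(u\cdot\nabla)u+\nabla p=\chi_\omega z,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma. \tag{2.2}
$$
By the Leray–Hopf theory (Galdi, 1994), every control has at least one state, and the states of a bounded set of controls are bounded in $H^1$. Thus an optimal pair exists. Its cost is denoted by $\mathcal J(\omega)$. We do not assume that (2.2), or its linearization, is uniquely solvable.

Let $V$ be the space of divergence-free fields in $H_0^1(\Omega)$, let $H$ be its closure in $L^2$, and let $G\in H^1(\Omega)$ be a divergence-free extension of $g$. Put
$$
\mathcal X=(G+V)\times(V\cap H^2),\qquad \mathcal X_0=V\times(V\cap H^2),
$$
$$
Dw=(\partial_kw_i)_{ik},\qquad E(w)=Dw+Dw^T,\qquad M=I+E(w).
$$
Note that $\operatorname{tr}E(w)=0$ for $w\in V$. A *critical pair* is a solution $(u,w)\in\mathcal X$ of the optimality system
$$
\begin{cases}
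-\mu\Delta u+(u\cdot\nabla)u+\nabla p=-\beta\chi_\omega w,\\
-\mu\Delta w+\nabla q=Mu-u_d.
\end{cases}\tag{2.3}
$$
Its cost is $J(u,-\beta w)$. It is *nondegenerate* if the linearized system
$$
\begin{cases}
-\mu\Delta v+(u\cdot\nabla)v+(v\cdot\nabla)u+\nabla\pi=-\beta\chi_\omega y,\\
-\mu\Delta y+\nabla\rho=Mv+E(y)u
\end{cases}\tag{2.4}
$$
has only the zero solution $(v,y)\in\mathcal X_0$.

Let $L:V\to V'$ be the linearized Navier–Stokes operator at $u$. Then (2.4) reads $Lv+\beta\chi_\omega y=0$, $L^*y=Mv$. This system is symmetric: if $(v,y)$ solves it and $(v_1,y_1)\in\mathcal X_0$, then
$$
Lv_1+\beta\chi_\omega y_1=f,\quad L^*y_1=Mv_1\qquad\Longrightarrow\qquad\langle f,y\rangle=0. \tag{2.5}
$$

We use the standard $L^s$ regularity theory for the Stokes system without further comment. The next lemma adapts the argument of Fabre and Lebeau (1996).

**Lemma 1** *Let $O\subset\Omega$ be open and connected, let $u,w\in H^2_{\rm loc}(O)$, and let $\operatorname{div}u=0$. If divergence-free fields $v,y\in H^1_{\rm loc}(O)$ solve (2.4) in $O$ and both vanish in a ball, then they vanish in $O$.*

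**Proof.** We have $E(y)u=(u\cdot\nabla)y-Du^Ty+\nabla(u\cdot y)$. Also $\operatorname{div}((u\cdot\nabla)v)=\operatorname{div}((v\cdot\nabla)u)$, and the same holds with $y$ in place of $v$. Hence $Z=(v,y)\in H^2_{\rm loc}$ and $\Pi=(\pi,\rho-u\cdot y)\in H^1_{\rm loc}$ satisfy, locally,
$$
|\Delta Z|\le C(|\nabla\Pi|+|\nabla Z|+b|Z|),\qquad \Delta\Pi=\operatorname{div}f,\qquad |f|\le b|Z|,\qquad b\in L^6.
$$
Suppose that $Z=0$ for $|x|<r_0$ and that $\{|x|\le r_2\}\subset O$. Normalize $\Pi$ to vanish for $|x|<r_0$. Let $r_0<r_1<r_2$, and let $\theta$ be a cutoff supported in $\{|x|<r_2\}$ and equal to one for $|x|\le r_1$.

Set $\psi=e^{-\lambda|x|^2}$ with a large fixed $\lambda$, and $\|h\|_\tau=\|e^{\tau\psi}h\|_{L^2}$. We use the following Carleman estimate (Fabre and Lebeau, 1996; Imanuvilov and Puel, 2003). If $h\in H^1$ has compact support in $\{r_0/2<|x|<r_2\}$ and $\Delta h=h_0+\operatorname{div}h_1$, then for large $\tau$,
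$$
N(h):=\tau^3\|h\|_\tau^2+\tau\|\nabla h\|_\tau^2\le C\big(\|h_0\|_\tau^2+\tau^2\|h_1\|_\tau^2\big).
$$
Applying it to $\theta\Pi$ and then to $\theta Z$, we obtain
$$
N(\theta Z)\le C\big(\tau\|b\theta Z\|_\tau^2+\|\nabla(\theta Z)\|_\tau^2+e^{2\tau\psi(r_1)}\big).
$$
The inequality $\|h\|_{L^3}^2\le C\|h\|_{L^2}\|\nabla h\|_{L^2}$ gives $\|b\theta Z\|^2_\tau\le C\tau^{-2}N(\theta Z)$. The first two terms on the right are therefore absorbed. Letting $\tau\to\infty$ gives $Z=0$ for $|x|<r_1$, and a chain of balls completes the proof. ■

**Lemma 2** *(a) Every locally optimal pair $(u,z)$ satisfies $z=-\beta w$ in $\omega$ for exactly one critical pair $(u,w)$. If this critical pair is nondegenerate, there is $c>0$ such that*
$$
\int_\Omega v\cdot Mv+\alpha\int_\omega|k|^2\ge c\big(\|v\|_{H^1}^2+\|k\|_{L^2}^2\big)\quad\text{whenever } v\in V,\ Lv=\chi_\omega k. \tag{2.6}
$$
*(b) Let $\omega_n,\omega$ be control regions with $|\omega_n\triangle\omega|\to0$. Any sequence of critical pairs for $\omega_n$ with bounded costs has a subsequence converging in $\mathcal X$ to a critical pair for $\omega$.*

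**Proof.** (a) The operator $(v,k)\mapsto Lv-\chi_\omega k$ has closed range, because $L$ is Fredholm. If $y\in V$ annihilates the range, then $L^*y=0$ and $y=0$ in $\omega$. Since $u\in H^2_{\rm loc}$, Lemma 1 applies to $(0,y)$ and gives $y=0$. Thus the operator is onto, and the Lagrange rule gives a unique multiplier $w\in V$. From $E(w)u\in L^{3/2}$ we get $w\in W^{2,3/2}\subset W^{1,3}$, then $E(w)u\in L^2$ and $w\in H^2$.

By the second-order necessary condition, the form in (2.6) is nonnegative on the indicated subspace. If it vanishes at $(v,k)$, the Lagrange rule gives $y$ with $L^*y=Mv$ and $k=-\beta y$. Nondegeneracy then gives $(v,k)=0$. Coercivity follows by the usual contradiction argument, since $\int v\cdot Mv$ is weakly continuous on $V$ and $L$ is a compact perturbation of the Stokes operator.

(b) The states $u_n$ are bounded in $H^1$, and the fields $\chi_{\omega_n}w_n$ are bounded in $L^2$. We may assume $u_n\rightharpoonup u$, where $u$ solves the Navier–Stokes equations with an $L^2$ force. The adjoint equation gives $\|w_n\|_{H^1}\le C(1+\|w_n\|_{L^4})$.

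If $w_n$ were unbounded, a subsequence of $w_n/\|w_n\|_{L^4}$ would converge to some $y\ne0$ with $L^*y=0$ and $y=0$ in $\omega$. This was excluded in (a). So $w_n$ is bounded in $H^1$, and hence in $H^2$. Along a subsequence, $u_n$ converges in $L^4$ and $w_n$ in $W^{1,4}$. The equations then give convergence in $\mathcal X$. ■

## 3. Shape perturbation of the optimality system

### 3.1. Admissible control regions

Write $x=(x',x_3)$ in suitable orthonormal coordinates. The reference region $\omega_0$ and the desired state satisfy two assumptions.

**H-1:** There are an open disc $B_0$, a cylinder $\mathcal C=B_0\times(-\ell,\ell)\Subset\Omega$, and $\varphi_0\in C^\infty(\overline B_0)$ with $|\varphi_0|<\ell$, such that
$$
\omega_0\cap\mathcal C=\{x\in\mathcal C: x_3<\varphi_0(x')\},\qquad u_d\in C^\infty(\mathcal C).
$$

**H-2:** The set $\Omega\setminus\overline\omega_0$ is connected, and $\Gamma\not\subset\overline\omega_0$.

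Outside $\mathcal C$, the region may be irregular and may touch the wall. Fix any open disc $B_1\Subset B_0$ and put
$$
\mathcal S=\Big\{\varphi\in C^\infty(\overline B_0):\ |\varphi|<\ell,\ \ \varphi=\varphi_0\text{ outside }B_1,\ \ \int(\varphi-\varphi_0)\,dx'=0\Big\}.
$$
With the $C^\infty$ topology, $\mathcal S$ is a Baire space. For $\varphi\in\mathcal S$, define
$$
\omega_\varphi=(\omega_0\setminus\mathcal C)\cup\{x\in\mathcal C:x_3<\varphi(x')\}.
$$
We denote by $\chi_\varphi$ its characteristic function and by $\Sigma_\varphi$ the graph of $\varphi$. All these regions have the same volume and satisfy H-2.

### 3.2. Main results

**Theorem 1** *Let $\Omega,\mu,\alpha,g,u_d$ be as in Section 2, and assume H-1 and H-2. For all $\varphi$ in a residual subset of $\mathcal S$, the problem with control region $\omega_\varphi$ has the following properties:*

*(i) every critical pair is nondegenerate;*

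*(ii) different critical pairs have different costs;*

*(iii) only finitely many critical pairs have cost below any given number.*

We call a control region *well posed* if it has exactly one optimal pair and the associated critical pair is nondegenerate. In that case (2.6) holds.

**Theorem 2** *Under the assumptions of Theorem 1, the region $\omega_\varphi$ is well posed for all $\varphi$ in an open dense subset of $\mathcal S$.*

*Let $\omega$ be any well posed region, with optimal critical pair $(u,w)$. Then every control region $\tilde\omega$ with $|\tilde\omega\triangle\omega|$ small enough is well posed. Its optimal critical pair is $X(\chi_{\tilde\omega})$, where $X$ is an analytic map from a neighbourhood of $\chi_\omega$ in $H^{-1}(\Omega)$ to $\mathcal X$. Moreover,*
$$
\mathcal J(\tilde\omega)=\mathcal J(\omega)-\frac\beta2\int_\Omega(\chi_{\tilde\omega}-\chi_\omega)|w|^2+O\big(\|\chi_{\tilde\omega}-\chi_\omega\|_{H^{-1}}^2\big). \tag{3.1}
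$$

**Remark 1** Both theorems hold, with the same proofs, if the volume constraint is removed from the definition of $\mathcal S$.

## 4. Branches of exceptional solutions

### 4.1. A doubled optimality system

Multiplication by an element of $W^{1,4}(\Omega)$ is bounded on $H_0^1(\Omega)$, and $H^2(\Omega)$ embeds compactly in $W^{1,4}(\Omega)$. We may therefore replace $\chi_\omega$ in (2.3) by any scalar $a\in H^{-1}(\Omega)$. The system becomes $F(u,w,a)=0$, where
$$
F:\mathcal X\times H^{-1}(\Omega)\to V'\times H
$$
is a continuous polynomial map. Its derivative in $(u,w)$ is a compact perturbation of two Stokes isomorphisms, so it is Fredholm.

The equation $F=0$ expresses stationarity in $(u,w)$ of
$$
\mathcal L(u,w,a)=\frac12\int_\Omega|u-u_d|^2-\frac\beta2\langle a,|w|^2\rangle-\int_\Omega\big(\mu Du:Dw+(u\cdot\nabla)u\cdot w\big).
$$
At a critical pair, $\mathcal L(u,w,\chi_\omega)$ equals the cost.

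We treat (i) and (ii) of Theorem 1 together. Let $\varepsilon\in\{0,1\}$, and consider the commutative algebra $\mathbb R[j]$ with $j^2=\varepsilon$. Products are extended bilinearly, also over $\mathbb C$, and $[\,\cdot\,]_j$ denotes the coefficient of $j$. For $(u,w)\in\mathcal X$ and $(v,y)\in\mathcal X_0\setminus\{0\}$, put
$$
\mathbf u=u+jv,\qquad\mathbf w=w+jy,\qquad\mathbf M=I+E(\mathbf w),
$$
and consider
$$
\begin{cases}
-\mu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla\mathbf p=-\beta a\mathbf w,\\
-\mu\Delta\mathbf w+\nabla\mathbf q=\mathbf M\mathbf u-u_d.
\end{cases}\tag{4.1}
$$
For $a=\chi_\omega$, the coefficient of $j$ in (4.1) is exactly (2.4).

- If $\varepsilon=0$, the system says that $(u,w)$ is a degenerate critical pair with kernel element $(v,y)$.
- If $\varepsilon=1$, it says that $(u\pm v,w\pm y)$ are two different critical pairs. In this case we append the equation

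$$
\mathcal L(u+v,w+y,a)=\mathcal L(u-v,w-y,a). \tag{4.2}
$$

We must show that, for each $\varepsilon$, these equations are solvable with $a=\chi_\varphi$ only for a meagre set of $\varphi$.

### 4.2. Selection of a branch

**Lemma 3** *Let $\mathcal O$ be open in a separable affine Hilbert space. Let $\mathcal F$ be an analytic map from $\mathcal O\times H^{-1}(\Omega)$ to a Hilbert space, with Fredholm derivative in the first variable. Suppose that $\mathcal F(Y,\chi_\varphi)=0$ is solvable for a nonmeagre set of $\varphi\in\mathcal S$.*

*Then there are a nonempty open set $\mathcal U\subset\mathcal S$ and an analytic map $Y$, from an open subset of $H^{-1}(\Omega)$ to $\mathcal O$, such that $Y(\chi_\varphi)$ is defined and $\mathcal F(Y(\chi_\varphi),\chi_\varphi)=0$ for all $\varphi\in\mathcal U$.*

**Proof.** Cover the zero set by countably many neighbourhoods in which the Lyapunov–Schmidt reduction applies. One of them carries solutions for a nonmeagre set of shapes. Taking the squared norm of the reduced equation, we arrive at one analytic scalar equation $f(s,a)=0$. Here $s$ ranges over a ball of $\mathbb R^n$ and $a$ over an open set.

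We argue by induction on $n$. The shapes with $f(\cdot,\chi_\varphi)\equiv0$ form a relatively closed subset of an open set. If this subset has interior points, a constant $s$ gives the branch. This also settles $n=0$.

Otherwise the subset is meagre. For every other shape, each zero lies in one of the sets
$$
\{\partial_s^\gamma f=0,\ \partial_{s_i}\partial_s^\gamma f\ne0\}.
$$
By the implicit function theorem, these sets are covered by countably many analytic graphs, on which $s_i$ is a function of $a$ and of the other coordinates. One graph carries zeros of $f$ for a nonmeagre set of shapes. Restricting $f$ to it lowers $n$ by one. ■

Until the end of Section 6, we suppose that the exceptional set is nonmeagre for one value of $\varepsilon$. Lemma 3 gives a branch $Y=(\mathbf u,\mathbf w)$ over an open set $\mathcal U$, with $(v,y)\ne0$ for every $\varphi\in\mathcal U$.

For $\zeta\in C_c^\infty(B_1)$ of mean zero, a prime on a field denotes its derivative at $t=0$ along $\varphi+t\zeta$. By the trace theorem, $\varphi\mapsto\chi_\varphi\in H^{-1}$ is $C^1$ on finite-dimensional affine families, with derivative $m_\zeta$ given by
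$$
\langle m_\zeta,\psi\rangle=\int\zeta(x')\psi(x',\varphi(x'))\,dx'.
$$
Moreover $\|m_\zeta\|_{H^{-1}}\le C|\zeta|_*$, where $|\zeta|_*=\|\zeta\|_{H^{-1/2}(\mathbb R^2)}$. Since $Y$ is analytic on an open subset of $H^{-1}$,
$$
\|\mathbf u'\|_{H^1}+\|\mathbf w'\|_{H^2}\le C_\varphi|\zeta|_*. \tag{4.3}
$$
This bound holds although the linearized system need not be invertible. The shape derivatives satisfy
$$
\begin{cases}
-\mu\Delta\mathbf u'+(\mathbf u\cdot\nabla)\mathbf u'+(\mathbf u'\cdot\nabla)\mathbf u+\nabla\mathbf p'=-\beta\chi_\varphi\mathbf w'-\beta\mathbf w\,m_\zeta,\\
-\mu\Delta\mathbf w'+\nabla\mathbf q'=\mathbf M\mathbf u'+E(\mathbf w')\mathbf u.
\end{cases}\tag{4.4}
$$

If $\varepsilon=0$, then (2.5), applied to $(u',w')$, gives $\langle m_\zeta,w\cdot y\rangle=0$. If $\varepsilon=1$, differentiation of (4.2) gives the same identity. Thus in both cases
$$
w\cdot y\ \text{ is constant on the part of }\Sigma_\varphi\text{ over }B_1,\quad\text{for each }\varphi\in\mathcal U. \tag{4.5}
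$$

## 5. Shape derivatives along the branch

### 5.1. Relations on the moving interface

Interior regularity in (4.1) gives
$$
\mathbf u\in W^{2,s}_{\rm loc}(\mathcal C),\qquad\mathbf w\in W^{4,s}_{\rm loc}(\mathcal C)\qquad\text{for all }s<\infty,
$$
with bounds locally uniform in $\varphi$. By compactness, $\mathbf u$ and $\mathbf w$ depend continuously on $\varphi$ in $C^1_{\rm loc}$ and $C^3_{\rm loc}$, respectively.

A *window* is a pair $(\mathcal U,B)$, where $\mathcal U$ is a nonempty open set of shapes on the branch and $B\subset B_1$ is an open disc. We put $\mathcal C_B=B\times(-\ell,\ell)$ and use only directions $\zeta\in C_c^\infty(B)$ of mean zero. A relation *holds on the window* if it holds at $(x',\varphi(x'))$ for all $x'\in B$ and $\varphi\in\mathcal U$. If a continuous quantity does not vanish identically on a window, then it vanishes nowhere on some smaller window.

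A *regular quantity* is a continuous map $\varphi\mapsto h_\varphi\in C^1_{\rm loc}(\mathcal C_B)$ whose difference quotients in each direction converge in $H^1_{\rm loc}(\mathcal C_B)$, with
$$
\|h'\|_{H^1(K)}\le C_{\varphi,K}|\zeta|_*\qquad\text{for }K\Subset\mathcal C_B.
$$
Regular quantities form an algebra. The components of $\mathbf u$ are regular by (4.3). So are those of $\mathbf w$, $D\mathbf w$ and $D^2\mathbf w$. Indeed, the difference quotients of $\mathbf M\mathbf u$ converge in $H^1_{\rm loc}$, so those of $\mathbf w$ converge in $H^3_{\rm loc}$, and (4.4) gives the bound.

**Lemma 4** *(a) Let $h(x,\kappa)=\sum_lh_l(x)f_l(\kappa)$ be a finite sum, with $h_l$ regular and $f_l$ real analytic on $\mathbb R^2$. If $h(x,\nabla\varphi(x'))=0$ on a window, then $h(x,\kappa)=0$ on the window for every $\kappa\in\mathbb R^2$.*

*(b) If a regular quantity $h$ vanishes on a window, then so do $\nabla h$ and the trace of $h'$.*

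**Proof.** Differentiating the relation in (a), we obtain in $L^2_{\rm loc}(B)$
$$
\sum_l(h_l'+\zeta\,\partial_3h_l)f_l(\nabla\varphi)+\partial_\kappa h\cdot\nabla\zeta=0. \tag{5.1}
$$
Take $\zeta=\lambda^{-1}\partial_e(\theta(x')\sin(\lambda e\cdot x'))$, with $\theta\in C_c^\infty(B)$ and a unit vector $e$, and let $\lambda\to\infty$. The sum in (5.1) stays bounded in $L^2_{\rm loc}$. Hence $\partial_\kappa h(x,\nabla\varphi)=0$ on the window. By iteration, all derivatives in $\kappa$ vanish at $\nabla\varphi$, and analyticity proves (a).

In (b), identity (5.1) becomes $h'+\zeta\partial_3h=0$. For the same directions $|\zeta|_*\to0$, so the trace of $h'$ tends to zero. Thus $\partial_3h=0$, and then $h'=0$ for every direction. The tangential derivatives of $h$ vanish as well. ■

We shall also use the following consequence. If $h$ is constant on each interface of a window and $\nabla h$ is regular, then $\nabla h=0$ on the window. To see this, apply (a) to $\partial_ih+\kappa_i\partial_3h$, $i=1,2$.

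### 5.2. Concentrated deformations

Fix $\varphi$ and a point $x_0=(x_0',\varphi(x_0'))$ of the window. Put $\kappa=\nabla\varphi(x_0')$. Choose a nonzero $\vartheta\in C_c^\infty(\mathbb R^2)$ of mean zero, and set
$$
\zeta_r(x')=r^{-3/2}\vartheta\big((x'-x_0')/r\big),\qquad \nu(\xi)=\widehat\vartheta(\xi'+\xi_3\kappa).
$$
The norms $|\zeta_r|_*$ are bounded as $r\to0$. The function $\nu$ is the Fourier transform of the measure $\psi\mapsto\int\vartheta(x')\psi(x',\kappa\cdot x')\,dx'$.

Let $f_r$ be bounded in $H^k$ near $x_0$, with $k\ge1$. We say that it has *order $k$ and symbol $\sigma$* if, for every $|\gamma|=k$,
$$
r^{3/2}(\partial^\gamma f_r)(x_0+r\,\cdot)
$$
converges weakly in $L^2_{\rm loc}(\mathbb R^3)$ to the function with Fourier transform $(i\xi)^\gamma\sigma(\xi)\nu(\xi)$. We apply this definition to shape derivatives in the directions $\zeta_r$.

The rescaling preserves the $L^2$ norm. Hölder's and Sobolev's inequalities therefore give three rules.

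- If the derivatives of order $k$ are bounded in $L^s$ for some $s>2$, the symbol at order $k$ is zero.
- Multiplication by a function $c$ that belongs to $W^{k,s}_{\rm loc}$ for all finite $s$ multiplies the symbol by $c(x_0)$.
- For $k\ge2$, the operator $\partial_l$ lowers the order by one and multiplies the symbol by $i\xi_l$.

Write $P_\xi=I-\xi\otimes\xi/|\xi|^2$. Coefficients in symbols are evaluated at $x_0$.

**Lemma 5** *The fields $\mathbf u'$ and $\mathbf w'$ have orders $1$ and $3$, respectively, with symbols*
$$
\sigma_{\mathbf u}(\xi)=-\frac{\beta}{\mu|\xi|^2}P_\xi\mathbf w,\qquad
\sigma_{\mathbf w}(\xi)=-\frac{\beta}{\mu^2|\xi|^4}P_\xi\mathbf MP_\xi\mathbf w. \tag{5.2}
$$

**Proof.** Along a subsequence, the rescaled first derivatives of $\mathbf u'$ have weak limits in $L^2(\mathbb R^3)$. By equality of mixed derivatives, their Fourier transforms have the form $i\xi_l\Lambda(\xi)$. Incompressibility gives $\xi\cdot\Lambda=0$.

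Rescale the first equation of (4.4) with the factor $r^{5/2}$ and take the curl. The terms that are bounded in $L^2_{\rm loc}$ disappear in the limit, while the rescaled measure $m_{\zeta_r}$ tends to the measure defining $\nu$. Thus $\xi\times(\mu|\xi|^2\Lambda+\beta\mathbf w\nu)=0$. This determines the limit and proves the first formula.

The right side of the second equation of (4.4) now has order $1$ and symbol $\mathbf M\sigma_{\mathbf u}$. The same argument, applied to the third derivatives of $\mathbf w'$, gives $\mu|\xi|^2\sigma_{\mathbf w}=P_\xi\mathbf M\sigma_{\mathbf u}$. ■

The next lemma converts a relation on the interface into an identity for all spatial frequencies. It uses the dimension three in an essential way.

**Lemma 6** *Let a regular quantity $h$ vanish on a window. Suppose that, at every point of the window, $h'$ has order $k\in\{1,2\}$ and symbol*
$$
\sigma(x,\xi)=\sum_lc_l(x)\sigma_l(\xi).
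$$
*Here the sum is finite, the $c_l$ are regular, and each $\sigma_l$ is a polynomial divided by a power of $|\xi|^2$, homogeneous of degree $-k-1$. Then $\sigma(x,\xi)=0$ on the window for every $\xi\ne0$.*

**Proof.** By Lemma 4(b), the trace of $h'$ on $\Sigma_\varphi$ vanishes.

Let first $k=1$. The functions $r^{1/2}h'(x_0+r\,\cdot)$ are bounded in $L^6$, and their gradients in $L^2$, on balls that exhaust $\mathbb R^3$. Their weak limit belongs to $L^6(\mathbb R^3)$ and has zero trace on the plane $x_3=\kappa\cdot x'$. The function $\sigma\nu$ is integrable. Its inverse Fourier transform has the same gradient as this limit and tends to zero at infinity, so the two coincide. Restriction to the plane gives
$$
\widehat\vartheta(\tau)\int_{\mathbb R}\sigma\big(x_0,(\tau-t\kappa,t)\big)\,dt=0\qquad\text{for almost every }\tau\in\mathbb R^2.
$$
Since $\widehat\vartheta$ is analytic and not identically zero, continuity yields
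$$
\int_{\mathbb R}\sigma\big(x_0,(\tau-t\kappa,t)\big)\,dt=0\qquad(\tau\ne0). \tag{5.3}
$$

If $k=2$, apply this argument to $\partial_1h'+(\partial_1\varphi)\partial_3h'$. This function has zero trace, order $1$ and symbol $i(\xi_1+\kappa_1\xi_3)\sigma$. The additional factor equals $i\tau_1$ on the line of integration, so (5.3) holds again.

For fixed $\tau\ne0$, the integral $\int\sigma_l(\tau-t\kappa,t)\,dt$ is real analytic in $\kappa\in\mathbb R^2$. By Lemma 4(a), identity (5.3) holds for every $\kappa$. Thus $\sigma(x_0,\cdot)$ has zero integral over every nonhorizontal line that misses the origin.

Take a vertical plane that misses the origin. On it, $\partial_{\xi_3}\sigma$ is integrable and has zero integral over every nonhorizontal line. Its two-dimensional Fourier transform therefore vanishes. Hence $\sigma$ is constant on the vertical lines of this plane, and it is zero because it decays. Such planes cover a dense set of frequencies. ■

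## 6. Generic nondegeneracy and uniqueness

We need two algebraic facts. First, the cone
$$
\mathcal N=\{\eta\in\mathbb C^3:\eta\cdot\eta=0\}
$$
is irreducible, so a product of polynomials vanishes on it only if one factor does. No nonzero linear form vanishes on all of $\mathcal N$. For a symmetric traceless matrix $E$, the form $\eta\cdot(I+E)\eta$ vanishes on all of $\mathcal N$ only if $E=0$.

Multiplied by $(\eta\cdot\eta)^4$, the symbols (5.2) become polynomials in $\eta$. Their values on $\mathcal N$ are
$$
(\eta\cdot\eta)^4\sigma_{\mathbf u}=0,\qquad
(\eta\cdot\eta)^4\sigma_{\mathbf w}=-\frac\beta{\mu^2}\mathbf c(\eta)\eta,\qquad
\mathbf c(\eta):=(\eta\cdot\mathbf M\eta)(\eta\cdot\mathbf w). \tag{6.1}
$$

Second, if $S$ is a complex symmetric matrix and $e\in\mathbb C^3\setminus\{0\}$, then
$$
P_\xi e\cdot SP_\xi e=0\ \text{ for all real }\xi\ne0\qquad\Longrightarrow\qquad S=0. \tag{6.2}
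$$
Indeed, the identity extends to complex $\xi\notin\mathcal N$. For generic $b\in\mathbb C^3$, take $\xi=e-(b\cdot e)b/(b\cdot b)$. Then $P_\xi e$ is a nonzero multiple of $b$, so $b\cdot Sb=0$.

Put $w_\pm=w\pm\varepsilon y$. These are the images of $\mathbf w$ under the algebra homomorphisms $j\mapsto\pm\varepsilon$. If $E(w_+)$ vanishes on a window, Lemma 6 with $k=2$ and (5.2) give
$$
\xi\otimes P_\xi w_++P_\xi w_+\otimes\xi=0\qquad\text{for all }\xi\neq0,
$$
so $w_+=0$ on that window. The same holds for $w_-$. After shrinking the window, we are therefore in one of two cases.

**Case A.** For at least one choice of sign, $w_\pm$ and $E(w_\pm)$ vanish nowhere on the window.

**Case B.** Both $w_+$ and $w_-$ vanish on the window.

### 6.1. Nonvanishing adjoint state

**Lemma 7** *Case A is impossible.*

**Proof.** *Step 1: $y=0$ on the window.* By (4.5) and the consequence of Lemma 4, $\nabla(w\cdot y)=0$ on the window. Its shape derivative has order $2$ and symbol $i\xi[\mathbf w\cdot\sigma_{\mathbf w}]_j$. Lemma 6 gives
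$$
Q_\xi:=[P_\xi\mathbf w\cdot\mathbf MP_\xi\mathbf w]_j=0. \tag{6.3}
$$
For fixed real $\xi\ne0$, $Q_\xi$ is itself a regular quantity. We apply Lemma 6 to it, with $k=2$ and a new frequency $\eta$. Only the variation of $\mathbf M$ contributes to the symbol, and we obtain
$$
\big[(\eta\cdot P_\xi\mathbf w)(\sigma_{\mathbf w}(\eta)\cdot P_\xi\mathbf w)\big]_j=0.
$$
Clear the denominators and take $\eta\in\mathcal N\setminus\{0\}$. By (6.1), $[\mathbf c(\eta)(P_\xi\eta\cdot\mathbf w)^2]_j=0$ for all real $\xi\ne0$. Writing $\mathbf c(\eta)=c_0+jc_1$, we deduce from (6.2) that
$$
c_0(w\otimes y+y\otimes w)+c_1(w\otimes w+\varepsilon\, y\otimes y)=0.
$$
In Case A, at each point of the window there is $\eta\in\mathcal N$ with $\mathbf c(\eta)\ne0$. Hence $w$ and $y$ are linearly dependent there.

Write $w=k_0e$ and $y=k_1e$, with a real unit vector $e$. By (6.3) and (6.2),
$$
2k_0k_1M+(k_0^2+\varepsilon k_1^2)E(y)=0. \tag{6.4}
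$$
Taking the trace gives $k_0k_1=0$.

Suppose that $y\ne0$ somewhere. Then $y\neq0$ and $w=0$ on a smaller window, and Case A forces $\varepsilon=1$. On that window $Dw=0$ by Lemma 4(b), and $E(y)=0$ by (6.4). Thus $E(w_\pm)=0$, a contradiction.

Hence $y=0$ on the window. Repeated use of Lemma 4(b) gives
$$
y=Dy=D^2y=D^3y=0,\qquad w\ne0,\qquad E(w)\ne0\qquad\text{on the window}. \tag{6.5}
$$
In particular, the symbols (5.2) have no $j$-part. We denote them by $\sigma_u$ and $\sigma_w$. The symbol of $y'$ at order $3$ is zero.

*Step 2: additional regularity of $v$.* By (6.5), $\chi_\varphi y$ is locally Lipschitz in $\mathcal C_B$. The first equation of (2.4) gives $v\in W^{3,s}_{\rm loc}(\mathcal C_B)$ for all finite $s$, with bounds locally uniform in $\varphi$.

The field $y\,(\chi_{\varphi+t\zeta}-\chi_\varphi)/t$ is bounded and supported in a set of measure $O(|t|)$. Hence the difference quotients of $\chi_\varphi y$ converge to $\chi_\varphi y'$ in $L^2_{\rm loc}$. Those of $v$ then converge in $H^2_{\rm loc}$, and
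$$
-\mu\Delta v'+\nabla\pi'=-(v\cdot\nabla)u'-(u'\cdot\nabla)v-(u\cdot\nabla)v'-(v'\cdot\nabla)u-\beta\chi_\varphi y'.
$$
It follows that $Dv$ is regular. For the directions $\zeta_r$, the last four terms are bounded in $L^6_{\rm loc}$. As in Lemma 5, $v'$ has order $2$ and symbol
$$
\sigma_v(\xi)=-\frac{i\,v\cdot\xi}{\mu|\xi|^2}\sigma_u(\xi). \tag{6.6}
$$

Since $y'$ has zero trace on the interface, $\chi_\varphi y'$ is bounded in $W^{1,6}_{\rm loc}$. The field $\nabla\pi'$ is bounded in $L^2_{\rm loc}$, and
$$
\Delta\pi'=-\operatorname{div}\big(2(u'\cdot\nabla)v+2(u\cdot\nabla)v'+\beta\chi_\varphi y'\big).
$$
So $\nabla\pi'$ is bounded in $H^1_{\rm loc}$. It has order $1$ and symbol $\sigma_{\nabla\pi}=-2|\xi|^{-2}(\xi\cdot Dv\,\sigma_u)\xi$.

*Step 3: a relation involving $D^2w$.* Take the curl of the second equation of (2.4). By (6.5), the regular quantity
$$
R=\operatorname{curl}(Mv)
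$$
vanishes on the window. Its symbol at order $1$ gives no information, because of a cancellation which we now carry out exactly.

By (4.1), $\mu\Delta w=\nabla q+f$, where $f=u_d-Mu-\varepsilon E(y)v$. Thus $D(\mu\Delta w)$ and $Df$ have the same antisymmetric part. Using $Db^Tv=\nabla(b\cdot v)-Dv^Tb$ with $b=f$ and $b=\mu\Delta w$, we find
$$
E(\mu\Delta w)v=(v\cdot\nabla)f+Dv^T(f-2\mu\Delta w)+\text{a gradient}.
$$
Insert this, and the first equation of (2.4), into
$$
\mu\Delta(Mv)=\mu M\Delta v+2\mu\sum_k\partial_kM\,\partial_kv+E(\mu\Delta w)v.
$$
The two terms $\pm M(v\cdot\nabla)u$ cancel. We obtain $\mu\Delta R=\operatorname{curl}T$ in $\mathcal C_B$, where
$$
\begin{aligned}
T={}&2\mu\sum_k\partial_kM\,\partial_kv-((v\cdot\nabla)M)u+M\big((u\cdot\nabla)v+\nabla\pi+\beta\chi_\varphi y\big)\\
&+(v\cdot\nabla)\big(u_d-\varepsilon E(y)v\big)+Dv^T(f-2\mu\Delta w).
\end{aligned}
$$
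No derivative of $u$ remains in $T$. By Step 2, $T'$ has order $1$. Put
$$
v_\xi=\frac{2(v\cdot\xi)}{|\xi|^2}\xi-v,\qquad \sigma_M=i(\sigma_w\otimes\xi+\xi\otimes\sigma_w).
$$
The variation of $Dv^T$ in the last term of $T$ contributes a multiple of $\xi$ to the symbol. Apart from this contribution, (6.5) and (6.6) show that the symbol of $T'$ is $((v_\xi\cdot\nabla)M)\sigma_u+n(\xi)$, where
$$
\begin{aligned}
n(\xi)={}&2i\mu\,\sigma_MDv\,\xi-i(v\cdot\xi)\sigma_Mu+M\big(Dv\,\sigma_u+i(u\cdot\xi)\sigma_v+\sigma_{\nabla\pi}\big)\\
&+Dv^T\big(2\mu|\xi|^2\sigma_w-M\sigma_u\big).
\end{aligned}
$$
All we need about $n(\xi)$ is that it is a polynomial in $u,v,Dv,w,Dw$ only.

The equation $\mu\Delta R'=\operatorname{curl}T'$ shows that $R'$ is bounded in $H^2_{\rm loc}$. It has order $2$ and symbol $-iS_\xi/(\mu|\xi|^2)$, where
$$
S_\xi=\xi\times\Big(((v_\xi\cdot\nabla)M)\sigma_u(\xi)+n(\xi)\Big).
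$$
By Lemma 6, $S_\xi=0$ on the window for every real $\xi\ne0$.

*Step 4: $v=0$ on the window.* For fixed $\xi$, the quantity $S_\xi$ is a polynomial in $u,v,Dv,w,Dw,D^2w$, so it is regular. We apply Lemma 6 to it, with $k=1$ and frequency $\eta$. Only the variations of $u$, $Dv$ and $D^2w$ contribute.

Multiply the resulting identity by $(\eta\cdot\eta)^4$ and take $\eta\in\mathcal N$. By (6.1) and (6.6), the contributions of $u$ and $Dv$ vanish. The symbol of $(\partial_kM)'$ becomes
$$
2\beta\mu^{-2}(\eta\cdot M\eta)(\eta\cdot w)\,\eta_k\,\eta\otimes\eta.
$$
Since $n(\xi)$ does not contain $D^2w$, we are left with
$$
(\eta\cdot M\eta)\,(\eta\cdot w)\,(\eta\cdot v_\xi)\,(\eta\cdot P_\xi w)\ \xi\times\eta=0\qquad\text{for all }\eta\in\mathcal N.
$$
At a given point of the window, choose $\xi$ not parallel to $w$. By (6.5), the only factor that can vanish on all of $\mathcal N$ is $\eta\cdot v_\xi$. Hence $v_\xi=0$. As $|v_\xi|=|v|$, we conclude that $v=0$.

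*Step 5: unique continuation.* By Lemma 4(b), $Dv=D^2v=0$ on the window. Fix $\varphi$. By (2.4) and (6.5), the continuous fields $\nabla\pi$ and $\nabla\rho$ vanish on $\Sigma_\varphi\cap\mathcal C_B$. We normalize both pressures to vanish there.

Then $\chi_\varphi(v,y,\pi,\rho)$ solves (2.4) in $\mathcal C_B$, with divergence-free velocities, and vanishes above the interface. By Lemma 1 it vanishes in $\mathcal C_B$. Thus $(v,y)=0$ below the interface, and Lemma 1 gives $(v,y)=0$ in $\Omega$. This contradicts the choice of the branch. ■

### 6.2. Vanishing adjoint state

**Lemma 8** *Case B is impossible.*

**Proof.** *Step 1: vanishing in a ball.* Let $Z$ denote the branch $(\mathbf u,\mathbf w)$ or, if $\varepsilon=0$, possibly the branch $(u,w)$. Suppose that its adjoint component vanishes on the window. We claim that, after shrinking $\mathcal U$, this component vanishes in a fixed ball $O\subset\Omega\setminus\overline\omega_\varphi$ for all $\varphi\in\mathcal U$.

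The surface term in the corresponding system (4.4) is zero. Hence $Z'$ belongs to the kernel of the linearized operator. Let $\Pi$ be the orthogonal projection onto this kernel at one fixed shape, and let $d$ be its rank. By the Fredholm property, $\Pi$ is injective on the kernels at all nearby shapes.

Choose linearly independent directions $\zeta_0,\dots,\zeta_d$. Shrink $\mathcal U$ to an open set of nearby shapes on which the rank of the vectors $\Pi Z'[\zeta_i]$ is maximal, and hence constant. By the constant rank theorem, through every $\varphi\in\mathcal U$ passes a $C^1$ curve $t\mapsto\varphi(t)$ in $\varphi+\operatorname{span}\{\zeta_i\}$, with $\dot\varphi(0)\ne0$, along which $\Pi\dot Z=0$. Injectivity of $\Pi$ shows that $Z$ is constant along this curve.

The adjoint component therefore vanishes on all the graphs of $\varphi(t)$ over $B$. These graphs cover a neighbourhood of any point of $\Sigma_\varphi$ at which $\dot\varphi(0)\ne0$. So the component vanishes in a ball, with rational centre and radius, whose closure lies in $\mathcal C$ above $\Sigma_\varphi$. For a given ball, the shapes with this property form a relatively closed subset of an open set. Baire's theorem proves the claim.

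*Step 2: continuation to the wall.* Fix $\varphi$, and let $(v_1,y_1)\in\mathcal X_0$ solve (2.4). Suppose that $w=y_1=0$ in a ball $O\subset\Omega\setminus\overline\omega_\varphi$. We claim that $(v_1,y_1)=0$.

The second equation gives $\operatorname{curl}v_1=0$ in $O$. In $\Omega\setminus\overline\omega_\varphi$, the field $u$ is an unforced Navier–Stokes flow or the average of two such flows. It is therefore real analytic there, and so is $v_1$, by the first equation of (2.4); see Morrey (1958). By H-2, $\operatorname{curl}v_1=0$ throughout this set.

Near a point of $\Gamma\setminus\overline\omega_\varphi$, the extension of $v_1$ by zero belongs to $H^1$ and has zero curl and divergence. It is harmonic and vanishes outside $\Omega$, so it vanishes near that point. Hence $v_1=0$ in $\Omega\setminus\overline\omega_\varphi$, and Lemma 1 proves the claim.

*Step 3: conclusion.* If $\mathbf w=0$ on the window, Steps 1 and 2 give $(v,y)=0$, a contradiction. This settles $\varepsilon=1$.

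Let $\varepsilon=0$, so that $w=0$ on the window. Apply Step 1 to $(u,w)$. For every direction $\zeta$, the pair $(u',w')$ solves (2.4), and $w=w'=0$ in $O$. Step 2 gives $(u',w')=0$.

Differentiating (2.4) and using (2.5), we now obtain $\langle m_\zeta,|y|^2\rangle=0$. Thus $|y|^2$ is constant on each interface, and $\nabla|y|^2=0$ on the window. Lemma 6 with $k=2$ gives $y\cdot[\sigma_{\mathbf w}]_j=0$. Since $w=Dw=0$ on the window, (5.2) reduces this to $|P_\xi y|^2=0$ for all $\xi\neq0$. Hence $y=0$ and $\mathbf w=0$ on the window, which was just excluded. ■

**Proof of Theorem 1.** Lemmas 7 and 8 exclude the branch of Section 4, for both values of $\varepsilon$. Hence (i) and (ii) hold outside a meagre set. By Lemma 2(b), the critical pairs with cost at most a given number form a compact set. By (i) and the inverse function theorem they are isolated, which gives (iii). ■

## 7. Shape gradient of the optimal cost $\mathcal J$

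**Proof of Theorem 2.** Let $\omega$ be well posed. The analytic implicit function theorem gives a locally unique solution $X(a)$ of $F(X,a)=0$, with $X(\chi_\omega)=(u,w)$. Its linearization is invertible for $a$ near $\chi_\omega$.

Let $|\omega_n\triangle\omega|\to0$. The critical pairs $X(\chi_{\omega_n})$ provide admissible pairs, so $\limsup\mathcal J(\omega_n)\le\mathcal J(\omega)$. By Lemma 2, every sequence of optimal critical pairs for $\omega_n$ has a subsequence converging to an optimal critical pair for $\omega$, which must be $(u,w)$. By local uniqueness, these pairs equal $X(\chi_{\omega_n})$ for large $n$.

Thus all regions close to $\omega$ in measure are well posed, and their optimal cost is $\mathcal L(X(a),a)$ at $a=\chi_{\tilde\omega}$. Since $\partial_X\mathcal L=0$, Taylor's formula gives (3.1).

In particular, the well posed shapes form an open subset of $\mathcal S$. It is dense by Theorem 1 and Lemma 2(a). ■

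**Remark 2** At a well posed region $\omega_\varphi$, the chain rule gives the shape derivatives $(u',w')\in\mathcal X_0$ of the optimal state and adjoint state. They form the unique solution of (2.4) with the additional force $-\beta w\,m_\zeta$. The shape gradient is
$$
d\mathcal J(\omega_\varphi)[\zeta]=-\frac\beta2\int_{\Sigma_\varphi}|w|^2\zeta_n\,dS,
$$
where $\zeta_n$ is the outward normal component of $\zeta e_3$.

Formula (3.1) also gives the topological derivative. The characteristic function of a ball $O_r$ of radius $r$ has $H^{-1}$ norm $O(r^{5/2})$. If its centre $x$ lies in $\Omega\setminus\overline\omega$ and $\omega$ is well posed, then
$$
\mathcal J(\omega\cup O_r)=\mathcal J(\omega)-\frac\beta2|w(x)|^2|O_r|+o(r^3).
$$

## 8. Exceptional control regions

The next result shows that Theorems 1 and 2 cannot hold for all shapes. The link between uniqueness for all targets and convexity was used by Pighin (2020) and by Christof and Hafemeyer (2020). The general theorem of the latter authors also varies a desired control, which is zero here.

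**Theorem 3** *Let $g=0$, let $\mu,\alpha>0$, and let $\omega$ be a control region with $\Omega\setminus\overline\omega\ne\emptyset$. There is $u_d\in C^\infty(\overline\Omega)$ for which (2.1)–(2.2) has at least two optimal pairs.*

**Proof.** For $u\in H$, let $\Phi(u)$ be the minimum of $\frac12\|u\|^2_{L^2}+\frac\alpha2\|z\|^2_{L^2}$ over the controls that have $u$ as a state, and $+\infty$ if there are none. The sublevel sets of $\Phi$ are compact. Let $\Pi_n$ be the projection onto the span $H_n$ of the first $n$ Stokes eigenfunctions, which are smooth. Put
$$
\Phi_n(b)=\inf\{\Phi(u):\Pi_nu=b\},\qquad b\in H_n.
$$
This function is lower semicontinuous and superlinear, and the infimum is attained when it is finite.

Suppose that the optimal pair is unique for every smooth target. Then every linear perturbation of $\Phi_n$ has a unique minimizer, and we claim that $\Phi_n$ is convex. Its convex envelope is lower semicontinuous, and each finite value of the envelope is attained by a finite convex combination (Hiriart-Urruty and Lemaréchal, 1993, Chapter X). Where the envelope has a subgradient, the points of that combination minimize one linear perturbation of $\Phi_n$, so they coincide. Thus $\Phi_n$ equals its envelope in the relative interior of the envelope's domain, and everywhere by lower semicontinuity.

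By compactness, $\Phi=\sup_n\Phi_n\circ\Pi_n$, so $\Phi$ is convex. The set of states is therefore convex, and it contains zero. Comparing the equations for a state $u$ and for $u/2$, we get
$$
\operatorname{curl}((u\cdot\nabla)u)=0\quad\text{in }\Omega\setminus\overline\omega. \tag{8.1}
$$
Take the controls $tz$, divide the states by $t$, and let $t\to0$. Then (8.1) holds for every Stokes flow with a force supported in $\omega$.

Let these forces tend to $e\delta_{x_1}$, with $x_1\in\omega$ and $e\ne0$. The limiting flow is analytic in $\Omega\setminus\{x_1\}$, so it satisfies (8.1) throughout this set. By scaling at $x_1$, so does the Stokeslet $U=e/|x|+(e\cdot x)x/|x|^3$ in $\mathbb R^3\setminus\{0\}$. However,
$$
\operatorname{curl}((U\cdot\nabla)U)=-12\,\frac{e\cdot x}{|x|^6}\,e\times x\not\equiv0,
$$
a contradiction. ■

## 9. Conclusion

Under H-1 and H-2, the properties on which shape sensitivity analysis of the Stokes control problem rests hold for three-dimensional Navier–Stokes flow at any Reynolds number, for an open dense set of control regions. The optimal control is unique, the linearized optimality system is invertible, and the optimal cost has shape and topological derivatives with respect to the control region.

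Three situations are not covered. In the plane, the inversion in Lemma 6 fails. Pointwise control constraints destroy the analyticity used in Lemma 3. Finally, we deform the interface of the control region inside a fixed flow domain, and we prove nothing about genericity under deformations of the wall alone.
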